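# ON THE EXPECTED COST OF BUILDING A RANDOM VARIABLE WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

Let $(X_t)_{t\ge1}$ be independent with common distribution $m$, and let $f$ be a bounded probability density with respect to $m$. We study non-randomized stopping times $T$ for which $X_T$ has distribution $f\,dm$. For every $m$, Letac's memoryless rule satisfies $E(T)\le\|f\|_\infty+2$. This answers a question he raised in 1975, and the constant 2 is best possible. If no atom of $m$ has mass greater than $\theta$, we determine the infimum of $E(T)$ over all such stopping times to within $\theta+\theta^2$. This error term is best possible whenever $1/\theta$ is an integer.

*Key words and phrases.* Rejection sampling, stopping times, atoms.

**1. Introduction.** Von Neumann's rejection method [7] turns independent observations of distribution $m$ into one observation of distribution $f\,dm$. It examines $\|f\|_\infty$ observations on average, and it needs an auxiliary random number for each of them. Letac [5] asked what can be done when the observations are the only source of randomness.

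Let $X_1,X_2,\dots$ be independent, with values in a measurable space $(I,\mathscr B)$ and distribution $m$. For a probability density $f$, denote by $S(f)$ the set of almost surely finite stopping times $T\ge1$ of the natural filtration such that $X_T$ has distribution $f\,dm$. Denote by $S_1(f)$ the subset of *memoryless* rules, those of the form $\inf\{t;\ X_t\in B_t\}$ with fixed sets $B_t$. Inequalities between functions are understood $m$-almost everywhere. For bounded $h\ge0$ put
$$\bar h=\int h\,dm,\qquad Uh=h-\bar h\,\mathbf 1_{\{h\ge\bar h\}},$$
and for a bounded density $f$ put
$$\Lambda(f)=1+\|Uf\|_\infty=\max\big(\|f\|_\infty,\ 1+\|f\mathbf 1_{\{f<1\}}\|_\infty\big).$$
Thus $\Lambda(f)=\|f\|_\infty$ as soon as $\|f\|_\infty\ge2$.

Letac proved that $E(T)\ge\|f\|_\infty$ on $S(f)$; see also [2, Chapter II] and [3]. His Theorem 2 states that this bound is attained when $m$ has no atoms. For $m$ with atoms he notes that $S(f)$ is not empty, but gives no upper bound for $E(T)$. He also constructs a greedy element of $S_1(f)$, and leaves open in his Remark 5.5 whether its expectation is finite for bounded $f$. We have found no answer to either question in the literature. The filling scheme of Rost [6] and the greedy rejection sampler of Harsha, Jain, McAllester and Radhakrishnan [4] are close to Letac's Theorem 2 and allow atoms, but they are randomized. Cox and Obłój [1] showed, for simple random walk, that forbidding randomization in a discrete setting can seriously restrict the available embeddings.

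Our results are the following, $f$ being bounded throughout. Theorem 1 raises the lower bound to $\Lambda(f)$; it shows that Theorem 2 of [5] needs a correction when $\|f\|_\infty<2$. In Section 3 we prove that Letac's greedy rule satisfies $E(T)\le\|f\|_\infty+2$ for every $m$. In Section 4 we use this to remove the hypothesis on atoms from his Theorem 2: if all atoms have mass at most $\theta$, then
$$\Lambda(f)\le\inf_{T\in S(f)}E(T)\le\Lambda(f)+\theta+\theta^2 .$$
When $m$ has no atoms the infimum is attained by a rule which remembers only $X_1$. In Section 5 we show that the constant 2 cannot be lowered, and that $\theta+\theta^2$ cannot be lowered for $\theta=1,\frac12,\frac13,\dots$.

**2. A lower bound.** Let $T\in S(f)$. Let $f_t(x)$ be the probability that $X_1,\dots,X_{t-1}$ are such that the value $X_t=x$ gives $T=t$. As in [5], $0\le f_t\le P[T\ge t]$, and Fubini's theorem gives $f=\sum_tf_t$. Hence
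$$E(T)=f(x)+\sum_{t\ge1}\big(P[T\ge t]-f_t(x)\big)\quad\text{a.e.},\tag{2.1}$$
and all terms are nonnegative.

THEOREM 1. *If $f$ is a bounded density and $T\in S(f)$, then $E(T)\ge\Lambda(f)$.*

PROOF. By (2.1), $E(T)\ge f$. The function $f_1$ takes only the values 0 and 1, and $f_1\le f$. So $f_1=0$ on $\{f<1\}$, where (2.1) gives $E(T)\ge f+1$. ∎

REMARK 2.1. Let $m$ be Lebesgue measure on $[0,1]$, and let $f$ equal $\frac54$ on one half and $\frac34$ on the other. Then $\Lambda(f)=\frac74>\|f\|_\infty$, contrary to the statement of Theorem 2 of [5]. Only the first step of that proof is at fault: a lemma on spaces without atoms is applied there to the one-point space $I^0$.

**3. The greedy element of $S_1(f)$.** For bounded $h\ge0$ define
$$r_t=U^{t-1}h,\qquad\alpha_t=\bar r_t,\qquad A_t=\{r_t\ge\alpha_t\},\qquad W_n(h)=\alpha_1+\dots+\alpha_n .$$
The functions $r_t$ are nonnegative and decrease with $t$. We have $m(A_t)>0$ and $\alpha_{t+1}=\alpha_t(1-m(A_t))$, and $W_n$ is positively homogeneous. Moreover
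$$r_t\le R\quad\text{implies}\quad r_{t+1}\le\max(R-\alpha_t,\alpha_t),\tag{3.1}$$
$$\int_{A_t}(r_t-\alpha_t)\,dm=\int(\alpha_t-r_t)^+\,dm.\tag{3.2}$$
For $h=f$, the rule $\inf\{t;\ X_t\in A_t\}$ is that of Section 5 of [5]. We shall prove by induction the statement

$(H_n)$: $\quad W_n(h)\le R+2\bar h$ whenever $0\le h\le R$.

The induction rests on a lemma which is proved after the theorem.

LEMMA 1. *Assume $(H_n)$. Let $0\le g\le1$, $b=\bar g$ and $c=1-b>0$. Suppose that $g\le q$ on a set $C$ of measure $c$, where $q>0$ and $bq\le c$. Then $W_n(g)\le(1+b)(1+q)$.*

THEOREM 2. *Let $m$ be any probability and $f$ a bounded density, and take $h=f$. Then $T=\inf\{t;\ X_t\in A_t\}$ belongs to $S_1(f)$, and*
$$E(T)=\sum_{t\ge1}\alpha_t\le\|f\|_\infty+2 .$$

PROOF. $(H_0)$ is trivial. Assume $(H_n)$. To prove $(H_{n+1})$ we may suppose $\bar h=1$. Write $R=1+s$ and $a=m(A_1)$. By (3.1) and $(H_n)$,
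$$W_{n+1}(h)=1+W_n(r_2)\le1+\max(s,1)+2(1-a).$$
This is at most $3+s$ unless $s+2a<1$, which we now suppose.

Then $r_2\le1$, $\alpha_2=1-a$, and $r_2\le s$ on $A_1$. Put $c=m(A_2)$. From (3.2) with $t=2$ we get $ca\ge a(1-a-s)$, so that
$$c\ge1-a-s>a .$$
The function $g=r_3/(1-a)$ is at most 1 and has integral $b=1-c$. On $A_2$ it is at most $q=a/(1-a)$, and $bq\le c$ because $a<c$. Lemma 1 gives
$$W_{n+1}(h)\le1+(1-a)+(1-a)(1+b)(1+q)=3-a+b\le3+s .$$

Thus $(H_n)$ holds for all $n$. For $h=f$ we obtain $\sum\alpha_t\le\|f\|_\infty+2$, and so $\alpha_t\to0$. Since $P[T\ge t]=\alpha_t$, the time $T$ is finite with mean $\sum\alpha_t$. The density of $X_T$ is $\sum\alpha_t\mathbf 1_{A_t}=f-\lim r_t=f$. ∎

PROOF OF LEMMA 1. Let $r_t,\alpha_t,A_t$ now refer to $g$, and suppose that $W_n(g)>(1+b)(1+q)$. Applying $(H_n)$ to $r_t$, we find
$$(1+b)(1+q)<\alpha_1+\dots+\alpha_{t-1}+R+2\alpha_t\quad\text{whenever } r_t\le R.\tag{3.3}$$
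We shall contradict (3.3) at a suitably chosen time.

For $t=1$, (3.3) gives $q<b$. Put $\delta=1-g$. Then $A_1=\{\delta\le c\}$ is disjoint from $C$, and
$$\int_{I\setminus C}\delta\,dm=\int_Cg\,dm\le cq.\tag{3.4}$$
Hence $K=I\setminus(C\cup A_1)$ has measure at most $q$. It follows that $m(A_1)\ge b-q$ and $\alpha_2\le b(c+q)$. On $A_1$ we have $r_2=c-\delta$.

Define
$$L=\min(b,c)+(1+b)q,\qquad R_2=\max(b,c),\qquad R_{t+1}=R_t-\alpha_t\quad(t\ge2).$$
Let $\chi=0$ if $b\le\frac12$, and $\chi=c$ otherwise. Let $\tau$ be the first $t\ge2$ with $R_t-\alpha_t<\max(\alpha_t,\chi)$. For $2\le t\le\tau$ we have $R_t\ge\chi$, and $r_t\le R_t$ by (3.1). For these $t$, (3.3) says that $2\alpha_t>L$. In particular $\tau$ is finite. Put
$$\alpha=\alpha_\tau,\qquad p=m(A_\tau),\qquad u=R_\tau-\alpha,\qquad y=2\alpha-L .$$
Then $0\le u<\max(\alpha,\chi)$, and
$$q<L/2<\alpha\le b(c+q).\tag{3.5}$$
So $A_\tau$ is disjoint from $C$. Next, (3.3) with $t=\tau+1$ and $R=\max(u,\alpha)$ gives
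$$L<(\alpha-u)^++2\alpha_{\tau+1},\qquad\text{that is,}\qquad2p\alpha<y+(\alpha-u)^+.\tag{3.6}$$
Let $e$ be the common value of the two sides of (3.2) at $t=\tau$. Since $r_\tau\le q$ on $C$ and $r_\tau\le c$ on $A_1$,
$$F(\alpha)\le e\le pu,\qquad\text{where } F(z)=c(z-q)+(b-q)(z-c)^+.\tag{3.7}$$

Put $\phi(x)=x(1-x)/(1+x)$. If $0\le\xi\le x\le\frac12$, then $\xi(1-2\xi)\le\phi(x)$. Indeed, for $x\le\frac14$ the left side is at most $x(1-2x)\le\phi(x)$, and for $x\ge\frac14$ it is at most $\frac18\le\phi(x)$. When $u\le\alpha$, (3.6) reads $u<(1-2p)\alpha+y$. Therefore
$$u\le\alpha\ \text{ and }\ p\le x\le\tfrac12\quad\text{imply}\quad F(\alpha)<\phi(x)\alpha+xy.\tag{3.8}$$

*Case 1: $b\le\frac12$.* Here $u<\alpha$ and $p\le b$, so (3.8) gives $c(\alpha-q)-\phi(b)\alpha<by$. After multiplication by $2(1+b)$ this becomes
$$cy+c\big(b-(1+b)q\big)<2b(1+b)y .$$
By (3.5), $y\le b(1-2b)-cq$. Since $(1+b)(1-2b)\le c$, we get $(1+b)y\le c(b-(1+b)q)$. Hence $2y<2b(1+b)y$, which is false.

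In the remaining cases $c<\frac12$, $\chi=c$ and $L=c+(2-c)q$. By (3.5),
$$0<2b(c+q)-L=c(1-2c-q).$$
Together with $c\ge q/(1+q)$, this gives $(1+q)^2<2$; in particular $q<\frac12$. We claim that
$$F(\alpha)\ge\phi(q)\alpha+qy.\tag{3.9}$$
The function $H(z)=F(z)-\phi(q)z-q(2z-L)$ is affine on each side of $c$. So it suffices to check that $H\ge0$ at $b(c+q)$, at $L/2$, and at $c$ when $c>L/2$. Note that $F(z)\ge(1-q)z-bc$, with equality for $z\ge c$. This gives
$$H(b(c+q))\ge\frac{q(1-2c-q)(1-2c-cq)}{1+q}\ge0 .$$
Put $c_0=2q/(1+q)$, so that $2c-L=(1+q)(c-c_0)$. If $c\le c_0$, then
$$H(L/2)=\tfrac12(c_0-c)(1-2c-q)\ge0 .$$
If $c>c_0$, then
$$H(L/2)=\tfrac12(1-q)\big(c^2-c_0L/2\big)\ge0,\qquad H(c)=(c-c_0)\big(c-q(1+q)\big)\ge0,$$
the last because $c_0>q(1+q)$. This proves (3.9). Comparing with (3.8), we see that
$$u\le\alpha\quad\text{implies}\quad p>q.\tag{3.10}$$

*Case 2: $c<\frac12$ and $\alpha>c$.* Here $u<\alpha$. Also $A_\tau\subset K$, so $p\le q$. This contradicts (3.10).

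From now on $\alpha\le c$. Put $w=c-\alpha$ and $v=R_\tau-c=u-w$. Since $2\alpha>c$ and $u<c$, both $w$ and $v$ lie in $[0,\alpha)$.

*Case 3: $c<\frac12$ and $w\ge c^2$.* A point of $A_1$ with $\delta\le w$ has $r_2\ge\alpha$, so it lies in one of $A_2,\dots,A_\tau$. At such a point $r_{\tau+1}\le c-\alpha=w$. At the other points of $A_1$ we have $\delta>w$ and $r_{\tau+1}\le c-w$. On $K$ we have $\delta>c$ and $r_{\tau+1}\le\max(u,\alpha)\le c$. The number $\lambda=1/c-\frac32$ satisfies
$$\lambda\ge\frac{c-2w}{w},\qquad\lambda\ge1-c\ge\frac{c-w}{c}.$$
Hence $r_{\tau+1}\le w+\lambda\delta$ outside $C$. By (3.4),
$$\alpha_{\tau+1}\le cq+w+\lambda cq=w+(1-c/2)q .$$
As $(\alpha-u)^+\le\alpha-w$, we get $(\alpha-u)^++2\alpha_{\tau+1}\le L$, contrary to (3.6).

*Case 4: $c<\frac12$ and $0\le w<c^2$.* The difference $r_\tau-\alpha$ is at most $w$ on $A_1$ and at most $w+v$ on $K$. So (3.7) gives
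$$c(\alpha-q)\le pw+\min(p,q)\,v.\tag{3.11}$$

Suppose first that $u\ge\alpha$. Then $2p\alpha<y$ by (3.6). Since $y\le2\alpha$, we have $y/\alpha\le(y+2w)/c$. Therefore
$$pw\le\tfrac12c(y+2w),\qquad\min(p,q)\,v\le(cp+bq)\alpha<\tfrac12cy+bcq .$$
The two bounds add up to $c(y+w+bq)=c(\alpha-q)$, contrary to (3.11).

Suppose finally that $u<\alpha$. Put $p^*=(\alpha-w+y)/(2\alpha)$. Then (3.6) reads $v<2\alpha(p^*-p)$. By (3.10) and (3.11), $q<p<p^*$ and
$$c(\alpha-q)<\Gamma(p),\qquad\text{where }\Gamma(x)=xw+2q\alpha(p^*-x).$$
Since $\Gamma$ is affine, we reach a contradiction if $\Gamma\le c(\alpha-q)$ at both $q$ and $p^*$. By (3.9),
$$\Gamma(q)=q(1-2q)\alpha+qy\le F(\alpha)=c(\alpha-q).$$
Also
$$p^*=1-\frac w\alpha-\frac{(1+b)q}{2\alpha}\le\frac\alpha c-\frac{bq}\alpha,$$
so that
$$c(\alpha-q)-\Gamma(p^*)\ge(c^2-w)\Big(\frac\alpha c-\frac q\alpha\Big).$$
The right side is nonnegative, because $2\alpha>L\ge c+q$ gives $\alpha^2\ge cq$. ∎

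**4. Nearly minimal stopping times.** For bounded $h\ge0$ define
$$V(h)=\bar h\,\inf\{E(T);\ T\in S(h/\bar h)\},$$
with $V(h)=0$ if $\bar h=0$. Theorem 2 gives
$$V(h)\le\sum_t\alpha_t\le\|h\|_\infty+2\bar h.\tag{4.1}$$
Let $A,P_1,\dots,P_N$ be a partition of $I$. Suppose that $h=\bar h\mathbf 1_A+\sum h_i$, with $h_i\ge0$ and $\bar h_i=\bar h\,m(P_i)$. We may stop at once if $X_1\in A$, and apply to $X_2,X_3,\dots$ a rule for $h_i/\bar h_i$ if $X_1\in P_i$. This shows that
$$V(h)\le\bar h+\sum_iV(h_i).\tag{4.2}$$

The idea is to choose the $h_i$ one after another. Each set $P_i$ except the largest will lower the bound on the remaining function by exactly the time it consumes. Call a triple $(h,R,q)$ *admissible* if $0\le h\le R$, $q\ge0$, and
$$q\ge\bar h\qquad\text{or}\qquad R\,m(h>q)\le\bar h .$$

LEMMA 2. *Let $(h,R,q)$ be admissible and $0<\gamma\le\bar h/2$. There exist a density $\psi$ and $T\in S_1(\psi)$ such that $(h-\gamma\psi,\ R-\gamma E(T),\ q)$ is admissible.*

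PROOF. Put $\mu=\bar h-\gamma\ge\gamma$. Let $C=\{h\le q\}$ if $q<\mu$, and $C=\emptyset$ otherwise. Starting from $(h_1,\gamma_1,R_1)=(h,\gamma,R)$, define
$$B_t=\{h_t\ge\gamma_t\}\setminus C,\qquad h_{t+1}=h_t-\gamma_t\mathbf 1_{B_t},$$
$$\gamma_{t+1}=\gamma_t(1-m(B_t)),\qquad R_{t+1}=R_t-\gamma_t .$$
Then $h_t\ge0$ and $\bar h_t=\mu+\gamma_t$. If $h_t\le R_t$, then $R_{t+1}\ge\mu$. Since $h_t\le\mu$ outside $B_t$, it follows that $h_{t+1}\le R_{t+1}$. So $h_t\le R_t$ for all $t$, and $\sum\gamma_t\le R$.

Let $T=\inf\{t;\ X_t\in B_t\}$ and $\gamma\psi=\sum\gamma_t\mathbf 1_{B_t}$. Since $P[T\ge t]=\gamma_t/\gamma\to0$, we have $T\in S_1(\psi)$. The function $g=h-\gamma\psi$ has integral $\mu$ and lies between 0 and $R'=R-\gamma E(T)$. If $q\ge\mu$, we are done. Otherwise $R\,m(I\setminus C)\le\bar h$ and $\gamma=\sum\gamma_tm(B_t)\le\gamma E(T)\,m(I\setminus C)$. Hence
$$R'm(g>q)\le R'm(I\setminus C)\le\bar h-\gamma=\mu.\qquad∎$$

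We use Lemma 2 as follows. Suppose that $\{h<\bar h\}$ is divided into finitely many sets $P_i$, the largest of measure $\pi>0$, and that $(Uh,R,q)$ is admissible. Note that $\overline{Uh}=\bar h\sum m(P_i)$. So we can apply the lemma successively, with $\gamma=\bar h\,m(P_i)$, to all non-null $P_i$ except one of measure $\pi$. By (4.2), we are left with an admissible triple $(g,R',q)$ such that
$$R'\le R,\qquad\bar g=\pi\bar h,\qquad V(h)\le\bar h+R-R'+V(g).\tag{4.3}$$

The next lemma is proved after the theorem.

LEMMA 3. *If $(h,R,q)$ is admissible, then $V(h)\le R+\bar h+q$.*

THEOREM 3. *Let $f$ be a bounded density.*

(i) *If $0<\theta\le1$ and every atom of $m$ has mass at most $\theta$, then*
$$\inf_{T\in S(f)}E(T)\le\min\big(\Lambda(f)+\theta+\theta^2,\ \|f\|_\infty+1+\theta\big).$$

(ii) *If $m$ has no atoms, some $T\in S(f)$ has $E(T)=\Lambda(f)$, and its decision at time $t$ depends only on $t$, $X_1$ and $X_t$.*

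PROOF. If $f=1$, take $T=1$. So assume that $m(f<1)>0$.

(i) Divide $\{f<1\}$ into finitely many sets of measure at most $\theta$. If $(Uf,R,q)$ is admissible, (4.3) and Lemma 3 give $V(f)\le1+R+\theta+q$. Write $\|f\|_\infty=1+s$. If $s\le1$, the triple $(Uf,1,s)$ is admissible, since $Uf\le s$ on $\{f\ge1\}$. If $s\ge1$, the triple $(Uf,s,1)$ is admissible. In both cases $V(f)\le\|f\|_\infty+1+\theta$.

By homogeneity, $V(g)\le\|g\|_\infty+(1+\theta)\bar g$ for all bounded $g\ge0$. Insert this in (4.3), applied to $(Uf,\|Uf\|_\infty,1)$. The result is $V(f)\le1+\|Uf\|_\infty+(1+\theta)\theta$.

(ii) Divide $\{f<1\}$ into sets $P_i$ of measure $\gamma_i=2^{-i}m(f<1)$, $i\ge1$. Starting from $(Uf,\|Uf\|_\infty,1)$, apply Lemma 2 with $\gamma_1,\gamma_2,\dots$ in turn. This is possible because the function remaining before the $i$th step has integral $2\gamma_i$. We obtain densities $\psi_i$ and rules $T_i\in S_1(\psi_i)$ with
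$$\sum\gamma_i\psi_i=Uf,\qquad\sum\gamma_iE(T_i)\le\|Uf\|_\infty .$$
Stop at time 1 if $f(X_1)\ge1$, and apply $T_i$ to $X_2,X_3,\dots$ if $X_1\in P_i$. This defines $T\in S(f)$ with $E(T)\le\Lambda(f)$. Equality follows from Theorem 1. ∎

PROOF OF LEMMA 3. Call $R+\bar h+q$ the *budget* of a triple, and $V(h)$ minus the budget its *excess*. By (4.1), the excess is at most $\bar h-q$. Given an admissible triple of positive excess, we shall find an admissible triple $(g,R',q')$ and a number $J\ge\bar h$ such that
$$V(h)\le J+V(g),\qquad J+R'+\bar g+q'\le R+\bar h+q.\tag{4.4}$$
The new excess is at least the old one, and the budget has fallen by at least the old excess. Repeating this would make the budget negative, so (4.4) proves the lemma.

Consider then a triple of positive excess, scaled so that $R=1$. Put $b=\bar h$ and $u=1-b$. Then $q<b<1$; the value $b=1$ is excluded because it gives $V(h)=1$. Let
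$$A=\{h\ge b\},\qquad C=\{h\le q\},\qquad D=\{q<h<b\},$$
and put $c=m(C)$, $d=m(D)$. Admissibility gives $c\ge u$, and so $u(1-c)\le bc$. Also $\overline{Uh}=b(c+d)$.

If $b\le\frac12$, then $Uh\le u$, and $(Uh,u,q)$ is admissible. By (4.2), it satisfies (4.4) with $J=b$.

Let $b>\frac12$. Integrating $1-h$ gives
$$c(1-q)+ud\le u,\tag{4.5}$$
whence $d\le q$. The triple $(Uh,b,u)$ is admissible, since $Uh\le u$ on $A$. Apply (4.3) with the sets $C$ and $D$. We get an admissible triple $(g,R',u)$ with $R'\le b$, $\bar g=b\max(c,d)$ and
$$V(h)\le2b-R'+V(g).$$
If $\bar g\le q$, then (4.4) holds with $J=2b-R'$.

There remains the case $\bar g=bc>q$. By (4.1), $V(h)\le2b+2bc$. As the excess is positive, $2bc>u+q$. Now (4.5) gives $bc(1-q)\le bu(1-d)$. With $bc>q$ this yields $q(1-q)<u(1-u)$, and so $q<u$ because $q<1-u$. With $2bc>u+q$ it yields
$$2bud<(u-q)(1-2u-q).\tag{4.6}$$
In particular $q<1-2u=b-u$. Moreover $bc\le c(1-q)\le u$.

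For $0\le\lambda\le1$ put
$$h_2=(h-u)^+\mathbf 1_D+\lambda h\mathbf 1_C,\qquad h_1=Uh-h_2 .$$
Then $0\le h_1\le u$ and $0\le h_2\le b-u$. At $\lambda=0$ we have $\bar h_2\le bd$. At $\lambda=1$ we have $\bar h_1\le u(1-c)\le bc$. So we can fix $\lambda$ with $\bar h_1=bc$ and $\bar h_2=bd$. The triple $(h_1,u,(1-\lambda)q)$ is admissible. By (4.2), it satisfies (4.4) with $J=b+V(h_2)$, provided that
$$V(h_2)\le b-bc+\lambda q.\tag{4.7}$$

Suppose that $m(A)\ge\frac12$. The iterates $r_t$ of $h_2$ vanish on $A$, so $\|r_t\|_\infty\ge2\alpha_t$. By (3.1), $\|r_{t+1}\|_\infty\le\|r_t\|_\infty-\alpha_t$. Hence $V(h_2)\le\sum\alpha_t\le b-u$, which gives (4.7).

Suppose instead that $c+d>\frac12$. By (4.5),
$$u(c+d)\le u-c(b-q)\le u(u+q).$$
So $u+q>\frac12$. It follows that $u>\frac14$, $b-q<\frac12$ and $1-2u-q<\frac14$. Now (4.6) gives $bd<(u-q)/(8u)<2u(u-q)$. Using (4.5) again,
$$b(c+d)(1-q)\le bu+bd(b-q)\le bu+u(u-q)=u(1-q).$$
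Thus $bd\le u-bc$. On the other hand, $\bar h_2=bd$ implies $\lambda qc\ge ud\ge bcd$, so $bd\le\lambda q$. By (4.1),
$$V(h_2)\le b-u+2bd\le b-bc+\lambda q,$$
which is (4.7). ∎

**5. Sharpness of the constants.** One family of densities with three values serves for both upper bounds.

THEOREM 4. *Let $\varepsilon>0$.*

(i) *If $m$ has no atoms and $M>1$, there is a density $f$ with $\|f\|_\infty=M$ such that $E(T)>\lfloor M\rfloor+2-\varepsilon$ for all $T\in S_1(f)$.*

(ii) *For each integer $k\ge1$ there are a probability $m$ on $k+2$ points, each of mass at most $1/k$, and a density $f$ with $\|f\|_\infty=\Lambda(f)=2$, such that $E(T)>2+k^{-1}+k^{-2}-\varepsilon$ for all $T\in S(f)$.*

PROOF. Let $n=\lfloor M\rfloor$, with $M=2$ in (ii). For $0<\rho<1/M$ we have $1-M\rho<(1-\rho)^n$. So for small $\eta>0$ the number $\beta=1-\rho-\eta$ satisfies $\eta<1-M\rho<\beta^n$. We can make $\beta$ as close to 1 as we wish. Divide $I$ into sets $J_1,J_2,J_3$ of measures $\rho,\eta,\beta$. Let $f$ take on them the values
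$$M,\qquad\beta^{n+1},\qquad(1-M\rho-\eta\beta^{n+1})/\beta .$$
Then $f$ is a density, and $f<\beta^{n-1}$ outside $J_1$.

(i) Let $T=\inf\{t;\ X_t\in B_t\}$ belong to $S_1(f)$, so that $f_t=P[T\ge t]\mathbf 1_{B_t}\le f$. If $t\le n$ and $P[T\ge t]\ge\beta^{t-1}$, then $B_t\subset J_1$ up to a null set, and so $P[T\ge t+1]\ge\beta^t$. Hence for $t\le n+1$ we have $P[T\ge t]\ge\beta^{t-1}$, and $f_t=0$ on $J_2$. By (2.1) on $J_2$,
$$E(T)\ge1+\beta+\dots+\beta^{n+1},$$
which tends to $n+2$ as $\beta\to1$.

(ii) Let $J_1$ and $J_2=\{x\}$ be single points, and let $J_3$ consist of $k$ points of mass $\beta/k$. Fix $T\in S(f)$. Call a finite word *alive* if $T$ has not stopped on reading it. An alive word *accepts* a point if $T$ stops when that point comes next, and *refuses* it otherwise. The value of $f$ at a point is the sum of the probabilities of the words accepting it. By (2.1), $E(T)-f(x)$ is the sum of the probabilities of the words refusing $x$.

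Outside $J_1$ we have $f<\beta$. So the empty word refuses every point of $J_2\cup J_3$, and the $k$ words of length one in $J_3$ are alive. Their total probability is $\beta$, so every point of $J_2\cup J_3$ is refused by one of them. This provides $k$ alive words of length two with letters in $J_3$.

Among these $2k$ words, one of length one refuses $x$. If all the others accepted $x$, we would have
$$f(x)\ge(k-1)\frac\beta k+k\frac{\beta^2}{k^2}\ge\beta^2,$$
whereas $f(x)=\beta^3$. So a second one refuses $x$, and
$$E(T)\ge\beta^3+1+\frac\beta k+\frac{\beta^2}{k^2}.$$
It remains to take $\beta$ close to 1. ∎

REMARK 5.1. By (i) with $M$ an integer, no memoryless rule improves the constant 2 of Theorem 2, even for Lebesgue measure. By (ii) with $k=1$, no stopping time improves it uniformly over three-point spaces.

REMARK 5.2. When $1/\theta$ is not an integer, the bound $\theta+\theta^2$ of Theorem 3 holds, but we have not determined the best constant.
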